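\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[thm]{Problem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\oG}{\overline{G}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{Optimal Pricing in $GI/M/K/K$ Systems: Convex Opportunity Costs, Price Comparisons and Tight Guarantees for Uniform Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider revenue maximization in a $K$ server loss system with renewal arrivals, exponential service times and independent, identically distributed valuations of finite mean. Krishnan, Singh, Maguluri and Parag showed that the opportunity cost of admitting a job, and hence the optimal price, grows with the number of busy servers. We prove that this cost is strictly convex, and we give a sharp lower bound on the growth of its increments. We deduce that every optimal price is nondecreasing in the load and in the variability of the interarrival times, measured by the convex order. For each interarrival distribution, we also find the exact worst case fraction of the optimal revenue that a single price earns. Finally, we allow any service time distribution of finite mean. A single price then earns a fraction at least $1-(1-1/K)^K$ for regular valuations, and at least $K/(2K-1)$ for arbitrary valuations. Both constants are best possible for every $K$.
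\end{abstract}

\section{Introduction}
A provider that rents out servers gives up something with every sale, since the rented server may be missed when a more valuable job arrives. The optimal price is the monopoly price for a good whose cost is this lost future revenue. To understand optimal prices, one must therefore understand how this \emph{opportunity cost} depends on the occupancy and on the traffic. Providers often prefer to post one price at all times, so one would also like to know how much that choice can lose.

Both questions have been studied mostly for Poisson arrivals, although jobs may be submitted on a schedule or in bursts. Krishnan, Singh, Maguluri and Parag~\cite{KSMP} treat renewal arrivals and exponential service times. Their main structural result~\cite[Theorem 23]{KSMP} states that the opportunity costs are positive, and that they and the optimal prices are monotone in the number of busy servers. They analyze the effect of the system parameters for Poisson arrivals only, and conjecture that all prices rise with the arrival rate and fall with the service rate. In a numerical example they find that exponential interarrival times give higher prices than uniform or constant ones. Their guarantee for a single price tends to zero as the load grows.

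\subsection{Our Contribution}
We work with arbitrary renewal arrivals and valuations of finite mean. Service times are exponential, except in the last item. Let $b_i$ be the opportunity cost when $i$ servers are busy. Let $\pi_i(q)$ be the blocking probability of an $i$ server system in which each job is willing to join with probability $q$, and let $\pi_i=\pi_i(1)$.
\begin{enumerate}
\item We strengthen monotonicity to convexity (Theorem~\ref{thm:shape}). The sequence $b_i$ is strictly convex. Moreover, the points $(1/\pi_i,b_i)$ lie on an increasing convex curve through the origin. This is sharp, because the curve is a straight line for constant valuations. Third differences of $b$ can be negative.
\item We use convexity to compare different systems state by state (Theorem~\ref{thm:compare}). This proves both conjectures of~\cite{KSMP} for every renewal process. It also shows that making the interarrival time larger in convex order can only raise prices and lower the revenue. The results of~\cite{KSMP} on the revenue rate and the number of servers extend to renewal arrivals as well (Proposition~\ref{prop:params}).
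\item We determine the worst case ratio of the best uniform price revenue to the optimal revenue, for each interarrival distribution and each $K\ge2$ (Theorem~\ref{thm:exact}). It equals $1-\pi_K(1-\pi_{K-1})$ over regular valuations, where $\pi_K(\cdot)$ is evaluated at $q=1-\pi_{K-1}$. It equals $(1-\pi_K)/(1-\pi_{K-1}\pi_K)$ over all valuations.
\item For any service time distribution of finite mean, the ratio is at least $1-(1-1/K)^K>1-1/e$ for regular valuations, and at least $K/(2K-1)$ for all valuations (Theorem~\ref{thm:general}). Neither constant can be improved.
\end{enumerate}

\subsection{Related Work}
Monotonicity of optimal prices in the occupancy goes back to~\cite{Low} for the $M/M/s$ queue, and is shown for loss systems in~\cite{PT}. For renewal arrivals, threshold admission policies are obtained in~\cite{OW} and monotone prices in~\cite{FY,KSMP}. Such results are usually expressed through second differences of the value function; see~\cite{Koole} for the general method. Convexity of the opportunity cost concerns third differences, and we know of no earlier result of this kind for the present model. The effect of rates and capacity on optimal policies in Markovian queues is studied in~\cite{COK}. The Poisson case of our rate comparison is a result of that type, and we claim novelty only for its extension to renewal arrivals and for the comparison of distributions.

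Guarantees for uniform prices that do not depend on the load are known for Poisson arrivals. For regular valuations and exponential service, the fraction $15/19$ is proved in~\cite{BES}. In~\cite{ES1} it is extended to general service times and refined to $1-\mathrm{Erl}(K,K-1)$, where $\mathrm{Erl}(K,\rho)$ is Erlang's loss probability at load $\rho$. That paper also obtains $K/(2K-1)$ for irregular valuations, and a better constant for monotone hazard rates, a class that we do not treat separately. Tightness of $1-\mathrm{Erl}(K,K-1)$ and an extension to networks are in~\cite{ES2}. Our results show that this Poisson constant fails for bursty renewal arrivals, and identify its replacement.

We borrow three ideas from these works. The uniform price that matches the average acceptance probability of a dynamic policy is from~\cite{BES}. The use of Little's law to constrain that policy is from~\cite{ES1}. Nearly affine revenue curves serve as worst cases in~\cite{ES2}. Erlang's formula and its insensitivity, on which~\cite{ES1} relies, are not available for renewal arrivals. We replace them by a convexity property of the Palm--Tak\'acs formula~\cite{Takacs}, and by a blocking bound based on the classical device of ordered hunting. Convexity properties of Erlang's formula itself can be found in~\cite{Harel}.

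\emph{Notation:} We write $\cX=\{0,\dots,K\}$ and $\cX'=\{0,\dots,K-1\}$. The forward difference of a sequence is $Df(i)=f(i+1)-f(i)$, also written $Df_i$. Vectors are compared componentwise, and $\Bin(i,x)$ denotes a binomial random variable.

\section{System Model}
There are $K$ servers, initially idle, and no waiting room. Job $n$ arrives at time $A_n=U_1+\dots+U_n$, with valuation $V_n$ and service time $S_n$. The sequences $(U_n)$, $(V_n)$ and $(S_n)$ are independent, and each is i.i.d.\ and nonnegative. We assume that $\E U=1/\lambda$ and $\E V$ lie in $(0,\infty)$. Atoms are allowed, and simultaneous arrivals are handled in the order of their indices. Except in Section~\ref{sec:general}, service times are exponential with rate $\mu$. The valuation distribution is $G$, and $\oG(p)=\P(V\ge p)$.

Job $n$ sees $Z_n$ busy servers. A \emph{policy} quotes it a price $u_n\in[0,\infty]$, which may depend on the past and on independent randomization, but not on $V_n$ or $S_n$. We require $u_n=\infty$ when $Z_n=K$. The admission indicator is $e_n=\ind{V_n\ge u_n}$. With the convention $\infty\cdot0=0$, the revenue rate is
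\begin{equation}\label{eq:rate}
\theta=\lambda\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\E[u_ne_n].
\end{equation}
For prices that depend only on $Z_n$, this is the revenue rate of~\cite[Theorem 3]{KSMP}. Let $\theta^*$ be its supremum over all policies. Let $\theta_u$ be its supremum over \emph{uniform} policies, which quote one fixed price whenever a server is idle.

\begin{problem}
Describe how the prices that attain $\theta^*$ depend on the state and on the arrival process.
\end{problem}
\begin{problem}
Find the smallest possible value of $\theta_u/\theta^*$.
\end{problem}

For $q\in(0,1]$, let $p(q)=\max\{p:\oG(p)\ge q\}$ and $J(q)=qp(q)$, and let $J(0)=0$. We call $G$ \emph{regular} if it has no atoms and $J$ is concave. In that case $\oG(p(q))=q$. Also, $J$ is then continuous on $[0,1]$, because $p(\cdot)$ is left continuous and $\E V<\infty$.

\section{Computation of Revenue Rate}
Given $U$, a job in service survives until the next arrival with probability $\xi=e^{-\mu U}$. For $k\ge0$, define
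\[
\phi_k=\E\xi^k,\qquad M_kf(i)=\E\big[\xi^kf(\Bin(i,\xi))\big].
\]
Thus $M_kf(i)$ is a combination of $f(0),\dots,f(i)$ with nonnegative weights. The weights sum to $\phi_k$, which is less than one for $k\ge1$, and the weight of $f(i)$ is positive. Conditioning on the last trial of $\Bin(i+1,\xi)$ gives
\begin{equation}\label{eq:commute}
DM_k=M_{k+1}D.
\end{equation}
The next lemma is the usual verification argument for average rewards, written in terms of differences. We read $b_{Z_n}e_n$ as zero when $Z_n=K$.

\begin{lem}\label{lem:balance}
Let $b\in\R^{\cX'}$, $r\in\R^{\cX}$ and $\Delta(i)=b_i+r(i)-r(i+1)$. If $b=M_1\Delta$, then under every policy
\[
\lim_{N\to\infty}\frac1N\sum_{n=1}^N\E\big[r(Z_n)+b_{Z_n}e_n\big]=r(0).
\]
\end{lem}
\begin{proof}
Define $w$ on $\cX$ by $w(0)=0$ and $Dw=-b$. Let $h=w+r$, so that $Dh=-\Delta$. By Eq.~\eqref{eq:commute}, $DM_0h=-M_1\Delta=Dw$. Since $M_0h(0)=r(0)$, we obtain $M_0h=w+r(0)$. Service times are memoryless, so
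\begin{equation}\label{eq:telescope}
\E h(Z_{n+1})=\E M_0h(Z_n+e_n)=\E\big[h(Z_n)-r(Z_n)-b_{Z_n}e_n\big]+r(0).
\end{equation}
We sum over $n$ and use that $h$ is bounded.
\end{proof}

For $q\in(0,1]$, define
\[
c_k=\frac{1-\phi_k}{\phi_k},\qquad \beta_j=\prod_{k=1}^jc_k,\qquad y_i(q)=\sum_{j=0}^i\binom ij\beta_jq^{-j},\qquad \pi_i(q)=\frac1{y_i(q)}.
\]
We omit the argument when $q=1$. Note that $y_0=1$ and that $y_i$ is strictly increasing in $i$. Pascal's rule gives $(1-q)y_i(q)+qy_{i+1}(q)=\sum_j\binom ij(\beta_j+\beta_{j+1})q^{-j}$. The operator $M_1$ multiplies the function $i\mapsto\binom ij$ by $\phi_{j+1}$, and $\phi_{j+1}(\beta_j+\beta_{j+1})=\beta_j$. Hence
\begin{equation}\label{eq:y}
y(q)=M_1\big[(1-q)y_{\cdot}(q)+qy_{\cdot+1}(q)\big].
\end{equation}
We may therefore apply Lemma~\ref{lem:balance} with $b_i=y_i(q)/y_K(q)$ and $r(i)=q(1-y_i(q)/y_K(q))$. Under a uniform price $p$ with $\oG(p)=q$, the summand equals $q\P(Z_n<K)=\E e_n$. This recovers the Palm--Tak\'acs formula~\cite{Takacs}, in the form used in~\cite[Section 4]{KSMP}: the blocking probability is $\pi_K(q)$, and the revenue rate is
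\begin{equation}\label{eq:uniform}
\lambda pq\,(1-\pi_K(q)).
\end{equation}

Now consider an arbitrary policy. Choose a subsequence of $N$ that attains the upper limit in Eq.~\eqref{eq:rate}, and along which
\[
\frac1N\sum_{n=1}^N\P(Z_n<K)\to\alpha,\qquad\frac1N\sum_{n=1}^N\E e_n\to\sigma.
\]
We call $(\alpha,\sigma)$ an \emph{operating point} of the policy. Clearly $0\le\sigma\le\alpha\le1$. The next lemma holds for any service time distribution, and its second part is the argument of~\cite{BES}.

\begin{lem}\label{lem:revenue}
Let a policy have revenue rate $\theta>0$ and operating point $(\alpha,\sigma)$.
\begin{enumerate}[(a)]
\item If $p\oG(p)\le c+v\oG(p)$ for all $p\in[0,\infty]$, then $\theta\le\lambda(c\alpha+v\sigma)$.
\item If $G$ is regular, then $\sigma>0$ and $\theta\le\lambda\alpha J(\sigma/\alpha)$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $\E[u_ne_n]=\E[\ind{Z_n<K}u_n\oG(u_n)]$ and $\E e_n=\E[\ind{Z_n<K}\oG(u_n)]$, which gives (a). For (b), use $p\oG(p)\le J(\oG(p))$ and apply Jensen's inequality to the average over the first $N$ jobs. We can pass to the limit because $\alpha J(\sigma/\alpha)$, defined as zero at $\alpha=0$, is continuous. It vanishes at $\sigma=0$, so $\sigma>0$.
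\end{proof}

\begin{lem}\label{lem:frontier}
Let $q_0=1-\pi_{K-1}$ and $\kappa=y_K/y_{K-1}-1>0$. Every operating point satisfies $\sigma+\kappa\alpha\le q_0+\kappa$.
\end{lem}
\begin{proof}
For $i\in\cX'$, take $b_i=y_i/y_{K-1}\le1$ and $r(i)=\kappa+1-b_i$, and let $r(K)=0$. Then $\Delta(i)=y_{i+1}/y_{K-1}$ for all $i\in\cX'$, so $b=M_1\Delta$ by Eq.~\eqref{eq:y}. Since $(1-b_i)(1-e_n)\ge0$, we have $e_n+\kappa\ind{Z_n<K}\le r(Z_n)+b_{Z_n}e_n$. The claim follows from Lemma~\ref{lem:balance}, as $r(0)=q_0+\kappa$.
\end{proof}

\section{Uniform Pricing}
In this section $K\ge2$, so that $q_0\in(0,1)$. Define $\psi(q)=1/(1-\pi_K(q))$, extended continuously by $\psi(0)=1$. By Eq.~\eqref{eq:uniform},
\begin{equation}\label{eq:thetau}
\theta_u=\lambda\sup_p\frac{p\oG(p)}{\psi(\oG(p))}.
\end{equation}

\begin{lem}\label{lem:psi}
The function $\psi$ is convex on $[0,1]$ and has a positive derivative on $(0,1]$.
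\end{lem}
\begin{proof}
See Appendix~\ref{app:psi}.
\end{proof}

\begin{thm}\label{thm:exact}
Fix $K\ge2$, the interarrival distribution and the exponential service rate. With $q_0=1-\pi_{K-1}$,
\[
\text{(a)}\quad\inf_{G\ \mathrm{regular}}\frac{\theta_u}{\theta^*}=1-\pi_K(q_0),
\qquad\qquad
\text{(b)}\quad\inf_{G}\frac{\theta_u}{\theta^*}=\frac{1-\pi_K}{1-\pi_{K-1}\pi_K}.
\]
\end{thm}
\begin{proof}
The two right hand sides are the reciprocals of $\psi(q_0)$ and $1+q_0(\psi(1)-1)$. We also note that $(1+\kappa)/(q_0+\kappa)=\psi(1)$.

\textbf{Step 1: Lower bounds.} Consider a policy with revenue rate $\theta>0$ and operating point $(\alpha,\sigma)$. For (a), let $q=\sigma/\alpha$. Lemma~\ref{lem:revenue}(b) and Eq.~\eqref{eq:thetau} give $\theta\le\alpha\psi(q)\theta_u$, so it suffices to show that $\alpha\psi(q)\le\psi(q_0)$. This is clear if $q\le q_0$. Otherwise, write $q=(1-t)q_0+t$ with $t\in(0,1]$. By convexity, the bound $\psi(q_0)\ge1$ and Lemma~\ref{lem:frontier},
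\[
\frac{\psi(q)}{\psi(q_0)}\le1-t+t\psi(1)=\frac{q+\kappa}{q_0+\kappa}\le\frac1\alpha.
\]

For (b), convexity gives $\psi(q)\le1+(\psi(1)-1)q$ on $[0,1]$. By Eq.~\eqref{eq:thetau} and Lemma~\ref{lem:revenue}(a), $\theta/\theta_u\le\alpha+(\psi(1)-1)\sigma$. By Lemma~\ref{lem:frontier}, the operating point lies in the polygon with vertices $(0,0)$, $(1,0)$, $(1,q_0)$ and $(1-\pi_K,1-\pi_K)$. At these vertices the bound takes the values $0$, $1$, $1+q_0(\psi(1)-1)$ and $1$, of which the third is the largest.

\textbf{Step 2: Matching examples.} Consider a policy whose price is accepted with probability one in the states below $K-1$, and with probability $\epsilon$ in state $K-1$. State $0$ can be reached from every state, so the chain $(Z_n)$ has a unique stationary distribution, which is continuous in $\epsilon\in[0,1]$. At $\epsilon=0$ it is that of a $K-1$ server system in which all jobs are willing to join. Hence, in stationarity,
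\begin{equation}\label{eq:reserve}
\P(Z<K-1)\to q_0,\qquad \P(Z=K-1)\to1-q_0\qquad\text{as }\epsilon\to0.
\end{equation}

For (b), take $\epsilon<1/\psi(1)$. Let $V=1/\epsilon$ with probability $\epsilon$, and $V=\psi(1)$ otherwise. Eq.~\eqref{eq:thetau} gives $\theta_u\le\lambda$. Quote $\psi(1)$ below state $K-1$ and $1/\epsilon$ in state $K-1$. By Eq.~\eqref{eq:reserve}, the revenue rate tends to $\lambda(q_0\psi(1)+1-q_0)$.

For (a), let $c+vq$ be the tangent to $\psi$ at $q_0$. Then $v>0$. Since $c+v\le\psi(1)$ and $q_0\psi(1)<1$, we also have $(1-q_0)c\ge\psi(q_0)-q_0\psi(1)>0$. Let $V=v+cW^{\epsilon-1}$, where $W$ is uniform on $(0,1)$ and $\epsilon\in(0,1)$. This valuation has finite mean and is regular, with
\[
J(q)=vq+cq^\epsilon\le vq+c\le\psi(q).
\]
Thus $\theta_u\le\lambda$. Quote $p(1)$ below state $K-1$ and $p(\epsilon)$ in state $K-1$. We have $J(1)=v+c$ and $J(\epsilon)\to c$. By Eq.~\eqref{eq:reserve}, the revenue rate tends to $\lambda(c+vq_0)=\lambda\psi(q_0)$.
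\end{proof}

The Poisson constant survives for arrivals that are not bursty. Recall that $U$ is \emph{new better than used} if $\P(U>s+t)\le\P(U>s)\P(U>t)$ for all $s,t\ge0$. Its renewal function $H$ is then superadditive~\cite[Chapter 6]{BP}.

\begin{cor}
If $U$ is new better than used, service is exponential and $G$ is regular, then $\theta_u/\theta^*\ge1-\mathrm{Erl}(K,K-1)$.
\end{cor}
\begin{proof}
We have $1/c_k=\sum_{n\ge1}\phi_k^n=\E H(S/k)\le\E H(S)/k$, so $c_k\ge kc_1$. Apply Lemma~\ref{lem:balance} with $b_i=1/c_1$ and $r(i)=-i$ to a $K-1$ server system with price zero. It shows that the mean occupancy seen by arrivals is $q_0/c_1$, and so $q_0\le(K-1)c_1$. Therefore $y_K(q_0)\ge\sum_j\binom Kj j!\,(K-1)^{-j}=1/\mathrm{Erl}(K,K-1)$, and Theorem~\ref{thm:exact}(a) applies.
\end{proof}

\section{Optimal Pricing with Renewal Arrivals}
\subsection{Auxiliary maps}
As in~\cite{KSMP}, let $m(B)=\max_{p\ge0}(p-B)\oG(p)$ for $B\ge0$. The maximum is attained, since the objective is upper semicontinuous on $[B,\infty)$ and tends to zero. As a maximum of affine functions with slopes in $[-1,0]$, the map $m$ is convex, nonincreasing and $1$-Lipschitz. Let $\bar v\le\infty$ be the upper end of the support of $V$. Then $m$ is positive exactly on $[0,\bar v)$. It is strictly decreasing there, because it is convex and $0\le m(B)\le\E(V-B)^+\to0$.

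For $B<\bar v$, let $u^*(B)$ be the smallest maximizer. This map is nondecreasing. Indeed, if $p$ and $p'$ are maximizers at $B<B'$, adding the two optimality inequalities gives $\oG(p')\le\oG(p)$. If $p'<p$, these probabilities would be equal and positive, and $p$ would be strictly better than $p'$ at $B'$.

Let $\cC=\{x\in\R^{\cX'}:0\le x_0\le\dots\le x_{K-1}\}$. For $x\in\cC$ and $i\in\cX'$, define
\[
r_x(i)=m(x_i),\qquad r_x(K)=0,\qquad\Delta_x(i)=x_i+r_x(i)-r_x(i+1),\qquad Tx=M_1\Delta_x.
\]
For $i\le K-2$ we have
\begin{equation}\label{eq:DDelta}
D\Delta_x(i)=\big[x_{i+1}+m(x_{i+1})-x_i-m(x_i)\big]+\big[r_x(i+1)-r_x(i+2)\big],
\end{equation}
and both brackets are nonnegative.

\subsection{The optimal pricing}
\begin{prop}\label{prop:fixed}
The map $T$ is an order preserving contraction of $\cC$, with modulus $\phi_1$ in the maximum norm. Its fixed point $b$ satisfies $b_{K-1}<\bar v$. The prices $p_i^*=u^*(b_i)$, $i\in\cX'$, are optimal among all policies, and $\theta^*=\lambda m(b_0)$.
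\end{prop}
\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

Iterating $T$ therefore computes $b$. It also yields the comparison rule
\begin{equation}\label{eq:sub}
x\in\cC,\quad x\le Tx\quad\Longrightarrow\quad x\le b.
\end{equation}
From now on, $r=r_b$ and $\Delta=\Delta_b$. The function $h$ in the proof of Lemma~\ref{lem:balance} then solves the Bellman equation of~\cite[Section 6]{KSMP}, and $b$ and $\Delta$ are the sequences shown to be monotone there. Our main result determines their shape.

\begin{thm}\label{thm:shape}
For renewal arrivals, exponential service and any valuation distribution of finite mean, the following hold.
\begin{enumerate}[(a)]
\item The sequences $b$ and $\Delta$ are positive, strictly increasing and strictly convex. Their increments interlace:
\[
Db_i<D\Delta(i)\le Db_{i+1}<D\Delta(i+1),\qquad0\le i\le K-3.
\]
\item With $y_i=1/\pi_i$,
\[
\frac{b_0}{y_0}\le\frac{b_1-b_0}{y_1-y_0}\le\frac{b_2-b_1}{y_2-y_1}\le\dots\le\frac{b_{K-1}-b_{K-2}}{y_{K-1}-y_{K-2}}.
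\]
If the valuation is constant, equality holds throughout.
\item The optimal prices $p_i^*$ are nondecreasing in $i$. They are convex in $i$ if $u^*$ is convex, as it is for exponential and uniform valuations.
\end{enumerate}
\end{thm}
\begin{proof}
By Eq.~\eqref{eq:commute}, $Db=M_2D\Delta$.

\textbf{Step 1: Strict monotonicity.} Since $b_{K-1}<\bar v$, we have $r(K-1)>r(K)$. Suppose that $r(i+1)>r(i+2)$ for some $0\le i\le K-2$. Eq.~\eqref{eq:DDelta} gives $D\Delta(i)>0$. Hence $Db_i=M_2D\Delta(i)>0$, and so $r(i)>r(i+1)$. By downward induction, $b$ and $\Delta$ are strictly increasing and $r(0)>r(1)$. It follows that $\Delta(0)>0$ and $b_0=\phi_1\Delta(0)>0$.

\textbf{Step 2: Convexity.} For $i\le K-2$, let $s_i=(m(b_i)-m(b_{i+1}))/Db_i$. The properties of $m$ give $1\ge s_0\ge\dots\ge s_{K-2}\ge0$. Since $\Delta(i)=b_i+s_iDb_i$, we have for $i\le K-3$
\begin{equation}\label{eq:up}
D\Delta(i)=(1-s_i)Db_i+s_{i+1}Db_{i+1}\le\max\{Db_i,Db_{i+1}\}.
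\end{equation}
On the other hand, the weights of $M_2$ sum to $\phi_2<1$. Thus, for $i\le K-2$,
\begin{equation}\label{eq:down}
Db_i<\max_{j\le i}D\Delta(j).
\end{equation}
Let $i\le K-3$, and suppose that $D\Delta$ is strictly increasing on $\{0,\dots,i\}$, which is trivially true for $i=0$. Eq.~\eqref{eq:down} gives $Db_i<D\Delta(i)$. Eq.~\eqref{eq:up} then forces $D\Delta(i)\le Db_{i+1}$. Applying Eq.~\eqref{eq:down} at $i+1$, we get
\[
D\Delta(i)\le Db_{i+1}<\max\{D\Delta(i),D\Delta(i+1)\}.
\]
The maximum must therefore be $D\Delta(i+1)$. This completes the induction and proves (a).

\textbf{Step 3: The sharp bound.} Let $K\ge2$ and $z_i=Db_i/Dy_i$. We have $b_0=\phi_1\Delta(0)\le\phi_1b_1$ and $y_0=\phi_1y_1$, which give $b_0/y_0\le z_0$. Next, take differences in Eq.~\eqref{eq:y} with $q=1$, and use the inequality $D\Delta(j)\le Db_{j+1}$ from (a). For $i\le K-3$, this gives
\[
Dy_i=M_2[Dy_{\cdot+1}](i),\qquad z_iDy_i=M_2D\Delta(i)\le M_2[z_{\cdot+1}Dy_{\cdot+1}](i).
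\]
So $z_i$ is at most a convex combination of $z_1,\dots,z_{i+1}$ in which $z_{i+1}$ has positive weight. If $z_0\le\dots\le z_i$, it follows that $z_i\le z_{i+1}$. Induction gives the inequalities in (b). If $V$ is constant, then $m(B)=\bar v-B$ on $[0,\bar v]$. In that case $s_i=1$ and $\Delta(i)=b_{i+1}$ for $i\le K-2$, and the same induction gives equalities.

Part (c) follows from (a), since $p_i^*=u^*(b_i)$ and $u^*$ is nondecreasing. For exponential valuations $u^*(B)=B+\E V$, and for valuations uniform on $[\underline v,\bar v]$ we have $u^*(B)=\max\{\underline v,(B+\bar v)/2\}$.
\end{proof}

\subsection{Properties of the Optimal Solution}
Convexity lets us compare systems whose interarrival times are not stochastically ordered.

\begin{thm}\label{thm:compare}
Consider two systems with renewal arrivals, exponential service and the same $K$ and $G$, and mark the second by primes. Suppose that $\E f(e^{-\mu U})\le\E f(e^{-\mu'U'})$ for all nondecreasing convex $f$ on $[0,1]$. Then $b_i\le b_i'$ and $p_i^*\le p_i^{*\prime}$ for every $i\in\cX'$, and $\theta^*/\lambda\ge\theta^{*\prime}/\lambda'$.
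\end{thm}
\begin{proof}
Let $g_i(x)=\E\Delta(\Bin(i,x))$, which is positive. By Theorem~\ref{thm:shape}(a), its first two derivatives,
\[
i\,\E D\Delta(\Bin(i-1,x))\qquad\text{and}\qquad i(i-1)\,\E D^2\Delta(\Bin(i-2,x)),
\]
are nonnegative on $[0,1]$. Hence $f_i(x)=xg_i(x)$ is nondecreasing and convex. The map $x\mapsto\Delta_x$ depends only on $K$ and $G$, so
\[
b_i=\E f_i(\xi)\le\E f_i(\xi')=(T'b)_i.
\]
Eq.~\eqref{eq:sub} for the second system gives $b\le b'$. The other claims follow from the monotonicity of $u^*$ and $m$.
\end{proof}

When we vary $\lambda$, we rescale the interarrival times, keeping the distribution of $\lambda U$ fixed.

\begin{cor}\label{cor:compare}
For renewal arrivals and exponential service, the following hold.
\begin{enumerate}[(a)]
\item Every price $p_i^*$ is nondecreasing in $\lambda$ and nonincreasing in $\mu$.
\item For fixed $\lambda$ and $\mu$, every price $p_i^*$ is nondecreasing, and $\theta^*$ is nonincreasing, as $U$ increases in convex order. In particular, constant interarrival times give the lowest prices and the highest revenue rate.
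\end{enumerate}
\end{cor}
\begin{proof}
In (a), $\xi$ is pointwise nondecreasing in $\lambda/\mu$. In (b), the map $t\mapsto f(e^{-\mu t})$ is convex whenever $f$ is nondecreasing and convex.
\end{proof}

The next result extends~\cite[Propositions 20--22]{KSMP} beyond Poisson arrivals.

\begin{prop}\label{prop:params}
For renewal arrivals and exponential service, the following hold.
\begin{enumerate}[(a)]
\item The rate $\theta^*$ is nondecreasing in $\lambda$ and in $\mu$. The ratio $\theta^*/\lambda$ is nonincreasing in $\lambda$, and $\theta^*/\mu$ is nonincreasing in $\mu$.
\item As functions of the number of servers, $\theta^*$ is nondecreasing, $\theta^*/K$ is nonincreasing, and $p_i^*(K+1)\le p_{i+1}^*(K+1)\le p_i^*(K)$ for $i<K$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:params}.
\end{proof}

\section{General Service Times}\label{sec:general}
We now let the service times be positive with any distribution of finite mean. An admitted job holds its server during $[A_n,A_n+S_n)$. Policies may use the elapsed service times, and may even learn $S_n$ as soon as job $n$ has been admitted. Let
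\[
a=\sum_{j\ge1}\P(A_j<S)
\]
be the mean number of further arrivals during one service time. It is finite, since the renewal function grows at most linearly. This one quantity controls both the dynamic and the uniform policies.

\begin{lem}\label{lem:general}
\begin{enumerate}[(a)]
\item Every operating point satisfies $a\sigma+\alpha\le K$.
\item A uniform price $p$ with $\oG(p)=q$ has revenue rate at least $\lambda pq\big[1-\big(\frac{qa}{1+qa}\big)^K\big]$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) We have $Z_n=\sum_{k<n}e_k\ind{A_n-A_k<S_k}$, and $e_k$ is independent of $(S_k,U_{k+1},U_{k+2},\dots)$. For each fixed $L$, therefore,
\[
\sum_{n\le N}\E Z_n\ge\Big(\sum_{j\le L}\P(A_j<S)\Big)\sum_{k\le N-L}\E e_k.
\]
Also $Z_n+\ind{Z_n<K}\le K$. Divide by $N$, pass to the limit along the subsequence, and then let $L\to\infty$.

(b) Call job $n$ \emph{willing} if $V_n\ge p$. Number the servers and send each admitted job to the lowest numbered idle server. This does not affect admissions. Among the first $N$ jobs, let $L_k$ be the expected number of willing jobs that find servers $1,\dots,k$ all busy. Then $L_0=qN$, and the expected number that take server $k$ is $L_{k-1}-L_k$.

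Every job counted by $L_k$ arrives during the service of an earlier job that took server $k$. The event that job $n$ takes server $k$ is independent of $S_n$ and of all later interarrival times and valuations. Given this event, the mean number of later willing jobs that arrive during the service of job $n$ is thus $qa$. Hence $L_k\le qa(L_{k-1}-L_k)$, which gives $L_K\le qN(qa/(1+qa))^K$. The expected number of admitted jobs is $qN-L_K$.
\end{proof}

\begin{thm}\label{thm:general}
For renewal arrivals, i.i.d.\ service times of finite mean and every $K\ge1$,
\[
\frac{\theta_u}{\theta^*}\ge1-\Big(1-\frac1K\Big)^K\quad\text{for regular }G,\qquad\qquad
\frac{\theta_u}{\theta^*}\ge\frac K{2K-1}\quad\text{for every }G.
\]
For each $K$, both constants are best possible, even with exponential service times.
\end{thm}
\begin{proof}
Consider a policy with revenue rate $\theta>0$ and operating point $(\alpha,\sigma)$. Suppose first that $G$ is regular, and let $q=\sigma/\alpha$. Lemma~\ref{lem:general}(a) gives $qa/(1+qa)\le1-\alpha/K$. The map $\alpha\mapsto1-(1-\alpha/K)^K$ is concave on $[0,1]$ and vanishes at zero. By Lemma~\ref{lem:general}(b) at the price $p(q)$ and Lemma~\ref{lem:revenue}(b),
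\[
\theta_u\ge\lambda J(q)\big[1-(1-\alpha/K)^K\big]\ge\lambda\alpha J(q)\big[1-(1-1/K)^K\big]\ge\big[1-(1-1/K)^K\big]\theta.
\]

Now let $G$ be arbitrary. Bernoulli's inequality gives $(x/(1+x))^K\le x/(x+K)$ for $x\ge0$. Lemma~\ref{lem:general}(b) then yields $\lambda p\oG(p)\le\theta_u(1+a\oG(p)/K)$ for every $p$. By Lemmas~\ref{lem:revenue}(a) and~\ref{lem:general}(a),
\[
\theta\le\theta_u\Big(\alpha+\frac{a\sigma}K\Big)\le\theta_u\Big(\alpha+1-\frac\alpha K\Big)\le\theta_u\Big(2-\frac1K\Big).
\]

It remains to prove sharpness. Both constants equal one for $K=1$, so let $K\ge2$ and take exponential service times. Let $U=L$ with probability $\epsilon$, and $U=0$ otherwise. As $L\to\infty$, every $c_k$ tends to $c=\epsilon/(1-\epsilon)$. The two expressions in Theorem~\ref{thm:exact} are continuous in $(c_1,\dots,c_K)$, so they converge to their values for $\pi_i(q)=(1+c/q)^{-i}$. Now let $\epsilon\to0$. Then $q_0/c\to K-1$, and the two values tend to $1-(1-1/K)^K$ and $K/(2K-1)$.
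\end{proof}

\section{Numerical Evaluation}
The prices computed in~\cite[Section 7]{KSMP} for $K=5$, Poisson arrivals, $\lambda=25$, $\mu=2$ and $\oG(p)=e^{-p}$ have increments $0.046$, $0.075$, $0.140$ and $0.338$. These increase, as Theorem~\ref{thm:shape}(c) requires. Constant, uniform and exponential interarrival times of equal mean increase in convex order. Corollary~\ref{cor:compare}(b) therefore shows that the ranking of prices observed there holds for all parameter values and valuation distributions.

We next give an exact example that marks the limits of Theorem~\ref{thm:shape}. For Poisson arrivals with $\rho=\lambda/\mu$, conditioning on the first arrival or departure gives $(\rho+i+1)M_1f(i)=\rho f(i)+iM_1f(i-1)$. The equation $b=Tb$ thus reduces to
\[
(i+1)b_i=\rho\,(r(0)-r(i+1)),\qquad i\in\cX'.
\]
Take $K=4$ and $\rho=20$, and let $V$ equal $3149$ or $3673$ with probability $1/2$ each. The solution is
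\[
b=(2500,\,2625,\,2900,\,3245),\qquad r=(649,\,524,\,386.5,\,214,\,0).
\]
Here $D^2b=(150,70)$, so the third difference of $b$ is negative. The optimal prices $(3149,3149,3673,3673)$ are not convex, so the condition on $u^*$ in Theorem~\ref{thm:shape}(c) cannot be dropped.

\section{Conclusion}
For renewal arrivals and exponential service, we showed that opportunity costs are convex in the occupancy, with constant valuations as the extreme case. This gave a state by state comparison of optimal prices across loads and interarrival distributions. We also found the exact worst case performance of uniform pricing for each such system, and tight universal constants for general service times.

Our results on convexity and price comparison use exponential service times. Whether they have analogues when prices depend on elapsed service times remains open. It would also be interesting to find the best uniform pricing constant for renewal arrivals when valuations have a monotone hazard rate.

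\appendix
\section{Proof of Lemma~\ref{lem:psi}}\label{app:psi}
Fix $q\in(0,1]$. Let $t_j=\binom Kj\beta_jq^{-j}$ for $j\ge1$, and let $Q=\sum_{j\ge1}t_j$, so that $\psi=1+1/Q$. Differentiation gives $qQ^2\psi'=\sum_jjt_j>0$ and
\begin{equation}\label{eq:psi2}
q^2Q^3\psi''=2\Big(\sum_jjt_j\Big)^2-Q\sum_jj(j+1)t_j.
\end{equation}
We will show that the weights $t_j$ have a nondecreasing hazard rate, and deduce that the right hand side is nonnegative.

\textbf{Step 1: Ratios of consecutive terms.} For $1\le j\le K$, let
\[
\omega_j=\frac{t_{j+1}}{t_j}=\frac{(K-j)\,c_{j+1}}{(j+1)\,q}.
\]
We claim that if $j<K$ and $\omega_j\le1$, then $\omega_{j+1}\le\omega_j$. Put $n=j+1$. For $x\in[0,1]$, the quantity $(1-x^n)/n$ is nonincreasing in $n$, so $(1-\phi_{n+1})/(n+1)\le(1-\phi_n)/n$. Jensen's inequality gives $\phi_{n+1}\ge\phi_n^{1+1/n}$. Since $1/\phi_n=1+c_n$, we obtain
\[
\frac{c_{n+1}}{n+1}\le\frac{c_n}n(1+c_n)^{1/n}\le\frac{c_n}n\Big(1+\frac{c_n}n\Big).
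\]
The conditions $\omega_j\le1$ and $q\le1$ imply $c_n/n\le1/(K-j)$. Therefore
\[
\frac{\omega_{j+1}}{\omega_j}\le\Big(1-\frac1{K-j}\Big)\Big(1+\frac1{K-j}\Big)\le1.
\]

\textbf{Step 2: The hazard rate.} Let $\tau_j=\sum_{k\ge j}t_k$, and let $j^*$ be the first index with $\omega_{j^*}\le1$. It exists because $\omega_K=0$. For $j<j^*$ we have $t_j<t_{j+1}$ and $\tau_j>\tau_{j+1}$, so $t_j/\tau_j<t_{j+1}/\tau_{j+1}$. For $j\ge j^*$ the sequence $\omega_j$ is nonincreasing by Step 1, and hence so is $\tau_j/t_j=1+\omega_j+\omega_j\omega_{j+1}+\cdots$. Thus $t_j/\tau_j$ is nondecreasing on $\{1,\dots,K\}$.

\textbf{Step 3: The moment inequality.} By Step 2, $\tau_{j+1}/\tau_j=1-t_j/\tau_j$ is nonincreasing. It follows that $\tau_1\tau_{j+k}\le\tau_j\tau_{1+k}$ for all $j\ge1$ and $k\ge0$, the case $j+k>K$ being trivial. Summing over $j$ and $k$ gives $\tau_1\sum_nn\tau_n\le(\sum_n\tau_n)^2$. Finally,
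\[
\tau_1=Q,\qquad\sum_n\tau_n=\sum_jjt_j,\qquad\sum_nn\tau_n=\frac12\sum_jj(j+1)t_j.
\]
So Eq.~\eqref{eq:psi2} gives $\psi''\ge0$ on $(0,1]$, and convexity extends to $q=0$ by continuity. \qed

\section{Proofs for optimal pricing}
\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}
Let $x\in\cC$. Since $r_x$ is nonincreasing, $\Delta_x\ge0$. By Eq.~\eqref{eq:DDelta}, $D\Delta_x\ge0$. Hence $Tx\ge0$ and $DTx=M_2D\Delta_x\ge0$, so $T$ maps $\cC$ into itself. Both $B+m(B)$ and $-m(B)$ are nondecreasing, so $T$ preserves order.

For a constant $\delta\ge0$,
\[
\Delta_{x+\delta}(i)-\Delta_x(i)=\delta+\big[m(x_i+\delta)-m(x_i)\big]-\big[r_{x+\delta}(i+1)-r_x(i+1)\big]\le\delta.
\]
For $i<K-1$, the inequality uses the convexity of $m$ and $x_i\le x_{i+1}$. For $i=K-1$, it uses the monotonicity of $m$. If $x,x'\in\cC$ and $\delta=\|x-x'\|_\infty$, we get $Tx'\le T(x+\delta)\le Tx+\phi_1\delta$. By symmetry $T$ is a contraction, and it has a unique fixed point $b$ in the closed set $\cC$. If $\bar v<\infty$, then $T$ maps the constant vector $\bar v$ to the constant vector $\phi_1\bar v$. The iterates from this vector decrease to $b$, so $b_{K-1}\le\phi_1\bar v<\bar v$.

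Under any policy, the definition of $m$ gives $\E[u_ne_n]\le\E[r_b(Z_n)+b_{Z_n}e_n]$. Equality holds if the price $p_i^*$ is quoted in each state $i\in\cX'$. Lemma~\ref{lem:balance} now shows that these prices are optimal, and that $\theta^*=\lambda r_b(0)=\lambda m(b_0)$. \qed

\subsection{Proof of Proposition~\ref{prop:params}}\label{app:params}
(a) The ratio $\theta^*/\lambda=m(b_0)$ depends on the rates only through $\rho=\lambda/\mu$. It is nonincreasing in $\rho$ by Theorem~\ref{thm:compare}. All four claims follow once we show that $\theta^*/\mu=\rho m(b_0)$ is nondecreasing in $\rho$.

Fix $\mu$ and replace $U$ by $tU$, where $0<t<1$. Let $M_0'$ be the resulting operator. Take $h$ and $w$ from the proof of Lemma~\ref{lem:balance}, and $f_i$ from the proof of Theorem~\ref{thm:compare}, all for the original system. The map $s\mapsto\E h(\Bin(i,e^{-\mu s}))$ is constant for $i=0$. For $i\ge1$ its derivative is $i\mu f_{i-1}(e^{-\mu s})$, which is nonincreasing in $s$. The map is therefore concave. Since $h\ge w$, we get
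\[
M_0'h\ge(1-t)h+tM_0h\ge w+t\,r(0).
\]
In the new system, Eq.~\eqref{eq:telescope} thus holds with its last equality replaced by $\ge$ and with $t\,r(0)$ in place of $r(0)$. The old prices still satisfy $\E[u_ne_n]=\E[r(Z_n)+b_{Z_n}e_n]$. Summing over $n$, we find that they earn a revenue rate of at least $(\lambda/t)\,t\,r(0)=\theta^*$.

(b) Let $b^+$ and $\Delta^+$ belong to the system with $K+1$ servers. Define $x\in\cC$ by $x_i=b^+_{i+1}$. Then $\Delta_x(i)=\Delta^+(i+1)$ for $i\in\cX'$. As $\Delta^+$ is increasing,
\[
x_i=\E\big[\xi\Delta^+(\Bin(i+1,\xi))\big]\le\E\big[\xi\Delta^+(1+\Bin(i,\xi))\big]=(Tx)_i.
\]
Eq.~\eqref{eq:sub} gives $b_i^+\le b_{i+1}^+\le b_i$. This proves the price inequalities, and also that $\theta^*=\lambda m(b_0)$ is nondecreasing in $K$.

Finally, run the optimal policy with $K+1$ servers, and offer each job a uniformly chosen idle server. By symmetry, each server earns at rate $\theta^*(K+1)/(K+1)$. A provider with $K$ servers can simulate the last server. Whenever that server is chosen, it quotes an infinite price and draws a fictitious valuation and service time. The $K$ real servers earn the same expected revenue as before, so $\theta^*(K)\ge K\theta^*(K+1)/(K+1)$. \qed

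\end{document}
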